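# Sharp Thresholds for the Proximal Enhanced Fritz John Condition and Its Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye and Zhang proposed to sharpen the enhanced Fritz John condition, and to weaken pseudonormality and quasinormality, by requiring proximal subdifferentiability of the data along the violating sequence. We determine how far such a requirement can go. We show that, on classes of Lipschitz problems closed under adding quadratics and free variables, a requirement invariant under these operations is either redundant or destroys the constraint qualification. For data in $C^{1,\alpha}\cap W^{2,p}$ and Hölder subgradients of order $s$, where $0\le\alpha<s\le1$ and $1\le p<\infty$, we characterize by an explicit Hausdorff measure all closed constraint sets on which the sharpened Fritz John condition is valid. In particular, without a set constraint the proximal version is valid for this class in $\mathbb R^m$ if and only if $p>m/2$ or $m\le2$. Finally we construct continuously differentiable counterexamples to the proximal versions of the KKT, error bound and sensitivity theorems. In the last of these the value function is an arbitrary finite nonnegative lower semicontinuous function.

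**Keywords** enhanced Fritz John condition · quasinormality · proximal subdifferential · Hausdorff measure · local error bound · value function

**Mathematics Subject Classification (2020)** 90C46 · 49J52 · 90C31 · 46E35

## 1 Introduction

This paper concerns necessary optimality conditions for the problem

$$(P)\qquad \min\ f(x)\qquad\text{s.t. } x\in\mathcal C,$$

where

$$\mathcal C=\{x\in\mathcal X: h_i(x)=0\ (i=1,\dots,l),\ \ g_j(x)\le0\ (j=1,\dots,q)\}.$$

The set $\mathcal X\subset\mathbb R^m$ is nonempty and closed, and the data $f,h_i,g_j:\mathbb R^m\to\mathbb R$ are locally Lipschitz.

The enhanced Fritz John condition goes back to Hestenes [14] and was developed for smooth problems by Bertsekas and Ozdaglar [6]. Ye and Zhang [17] gave a version in terms of the limiting subdifferential. At a local minimizer $x^*$ it provides a nonzero $(\mu_0,\lambda,\mu)\in\mathbb R_+\times\mathbb R^l\times\mathbb R^q_+$ with

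$$0\in\mu_0\partial f(x^*)+\sum_{i}\partial(\lambda_ih_i)(x^*)+\sum_{j}\mu_j\partial g_j(x^*)+\mathcal N_{\mathcal X}(x^*).\tag{1.1}$$

Put $I=\{i:\lambda_i\ne0\}$ and $J=\{j\ge1:\mu_j>0\}$. If $I\cup J\neq\emptyset$, it also provides points $x^k\to x^*$ in $\mathcal X$, which we call *test points*, such that

$$f(x^k)<f(x^*),\qquad\lambda_ih_i(x^k)>0\ \ (i\in I),\qquad g_j(x^k)>0\ \ (j\in J).\tag{1.2}$$

The more one can demand of the test points, the weaker the resulting constraint qualification becomes. Bai, Ye and Zhang [4] restrict the direction from which the points approach $x^*$. Andreani, Haeser, Schuverdt and Secchin [3] restrict the relative sizes of the violations, and for $C^{1,1}$ constraints their condition is equivalent to the local error bound [2].

The refinement in [17] is of a different kind. It restricts the *regularity of the data* at the test points: $f$, $h_i$ $(i\in I)$ and $g_j$ $(j\in J)$ are all required to be proximally subdifferentiable at $x^k$. This clause is automatic for $C^{1,1}$ data, and it was put forward as a source of new information already for $C^1$ data.

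The proof of the clause in [17] appeals to the density theorem of proximal analysis. That theorem gives each function its own dense set of points of subdifferentiability, and these sets need not meet. Indeed, Benoist [5] constructed Lipschitz functions on the line whose proximal subdifferential is nonempty exactly on a prescribed countable dense set. Borwein, Girgensohn and Wang [7] gave related examples for Hölder subgradients, and $C^1$ functions with few proximal subgradients appear in [12]. Later work such as [13] uses quasinormality without the clause. We know of no earlier study of when the clause is valid, or of how much of it survives when it is not.

Our first result limits all refinements of this kind. Suppose that a pointwise regularity property and a class of problems are both preserved by adding quadratics and free variables. Then imposing the property at the test points either leaves pseudonormality and quasinormality unchanged, or turns them into conditions that imply neither the KKT condition nor an error bound (Theorem 1).

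Our main result locates the boundary between these alternatives. We consider data in $C^{1,\alpha}\cap W^{2,p}$, where $\alpha=0$ means Lipschitz and $1\le p<\infty$. We demand subgradients with remainder $O(\|y-x^k\|^{1+s})$, where $\alpha<s\le1$, so that $s=1$ is the proximal case. Theorems 2 and 3 decide the question for every closed set $\mathcal X$, including the endpoint cases. For a convex set $\mathcal X$ of dimension $d\ge2$, the answer is given by

$$s^*=\begin{cases}1-\dfrac{m-d}{p}&\text{if }2p\ge m,\\[3mm]\dfrac{(1+\alpha)d}{m-(1-\alpha)p}-1&\text{if }2p<m.\end{cases}\tag{1.3}$$

The Fritz John, KKT and error bound theorems hold for $s<s^*$ and fail for $s>s^*$. At $s=s^*$ they hold unless $2p=m\ge3$.

In particular the proximal statements of [17] are false in the stated generality. They fail with $\mathcal X=\mathbb R^2$ and gradients having any prescribed concave modulus of continuity weaker than Lipschitz. Our examples do not contradict the statements obtained by deleting the clause.

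Section 2 collects definitions and known facts, and Section 3 proves the alternative. Section 4 characterizes the closed sets on which two functions can fail to have a common point of subdifferentiability. Section 5 applies this to (P), and also identifies the Lipschitz functions for which the proximal clause is compatible with every $C^1$ function. Section 6 treats rescaled constraints and value functions.

## 2 Preliminaries

We write $\mathbb B(x,\rho)$ for the closed Euclidean ball. The symbols $\partial$ and $\mathcal N_{\mathcal X}$ denote the limiting subdifferential and the limiting normal cone [16]. The *KKT condition* is (1.1) with $\mu_0=1$ and $\mu_jg_j(x^*)=0$ for all $j$. The *local error bound* holds at $x^*\in\mathcal C$ if, for some $c>0$,

$$d_{\mathcal C}(x)\le c\,(\|h(x)\|_1+\|g^+(x)\|_1)\qquad\text{for all }x\in\mathcal X\text{ near }x^*.$$

**Definition 1 (Hölder subdifferentiability, cf. [8])** Let $0<s\le1$. We denote by $D_s(u)$ the set of points $x$ for which there are $\xi\in\mathbb R^m$ and $\sigma,\eta>0$ with

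$$u(y)\ge u(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^{1+s}\qquad\forall y\in\mathbb B(x,\eta).$$

Thus $D_1(u)$ is the set of points of proximal subdifferentiability. We put $D_s^\pm(u)=D_s(u)\cup D_s(-u)$.

Adding a $C^2$ function to $u$ does not change $D_s(u)$. If $u$ is locally Lipschitz and $k$ is $C^2$, then

$$u(y)k(y)=k(x)u(y)+u(x)(k(y)-k(x))+O(\|y-x\|^2).$$

Hence, at every point with $k(x)\ne0$,

$$x\in D_s((1+u)k)\iff x\in D_s(\operatorname{sign}(k(x))\,u).\tag{2.1}$$

**Definition 2 (Regularity clause)** A *regularity clause* $R$ assigns to each locally Lipschitz function $u$ on a Euclidean space a subset $R(u)$ of that space, in such a way that

$$R\big((x,y)\mapsto u(x)+Q(x,y)\big)=R(u)\times\mathbb R^N$$

for every $N\ge0$ and every polynomial $Q$ of degree at most two in $x$ and $y\in\mathbb R^N$.

Each $D_s$ is a regularity clause. So are Fréchet subdifferentiability, differentiability and twice differentiability.

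**Definition 3** An *abnormal multiplier* at $x^*\in\mathcal C$ is a nonzero $(\lambda,\mu)\in\mathbb R^l\times\mathbb R^q_+$ satisfying (1.1) with $\mu_0=0$.

(a) The point $x^*$ is *pseudonormal* if no abnormal multiplier admits points $x^k\to x^*$ in $\mathcal X$ with $\sum_i\lambda_ih_i(x^k)+\sum_j\mu_jg_j(x^k)>0$.

(b) It is *quasinormal* if no abnormal multiplier admits points $x^k\to x^*$ in $\mathcal X$ with $\lambda_ih_i(x^k)>0$ $(i\in I)$ and $g_j(x^k)>0$ $(j\in J)$.

(c) *$R$-pseudonormality* and *$R$-quasinormality* are defined in the same way, using only points $x^k$ that lie in all the sets $R(h_i)$ $(i\in I)$ and $R(g_j)$ $(j\in J)$.

(d) The *$R$-enhanced Fritz John condition* is (1.1)–(1.2) with test points lying in all these sets and in $R(f)$.

Clearly $R$-pseudonormality implies $R$-quasinormality. The notions of [17] are those with $R=D_1$.

**Proposition 1 (Density theorem [11, Chapter 1, Theorem 3.1])** *A proper lower semicontinuous function on $\mathbb R^m$ is proximally subdifferentiable on a dense subset of its domain.*

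The next proposition is what the proofs of [17, Theorem 1, Lemma 2 and Theorem 4] establish without their final appeal to the density theorem.

**Proposition 2 ([17])** *The enhanced Fritz John condition (1.1)–(1.2) holds at every local minimizer of (P). Consequently a quasinormal, and in particular a pseudonormal, local minimizer satisfies the KKT condition. The local error bound holds at every pseudonormal point.*

## 3 Regularity clauses and constraint qualifications

Fix $\mathcal X\subset\mathbb R^m$ and a family $\mathcal F$ of locally Lipschitz functions on $\mathbb R^m$. An *$\mathcal F$-system* is a constraint system with abstract set $\mathcal X\times\mathbb R^N$, $N\ge0$, whose functions have the form $u(x)+Q(x,y)$ with $u\in\mathcal F$ and $\deg Q\le2$. An *$\mathcal F$-problem* has in addition an objective of this form.

**Theorem 1** *For every regularity clause $R$ the following are equivalent.*

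*(a) For all finitely many $u_1,\dots,u_N\in\mathcal F$, the set $\mathcal X\cap R(u_1)\cap\dots\cap R(u_N)$ is dense in $\mathcal X$.*

*(b) For $\mathcal F$-problems, the $R$-versions of the enhanced Fritz John condition, pseudonormality and quasinormality are equivalent to the versions without $R$.*

*(c) Every $R$-pseudonormal local minimizer of a linear function over an $\mathcal F$-system satisfies the KKT condition.*

*(d) The local error bound holds at every $R$-pseudonormal point of an $\mathcal F$-system.*

**Proof** The inequalities imposed on $x^k$ are strict and involve continuous functions. Under (a) we may therefore move $x^k$ by less than $1/k$, within the abstract set, to a point where the clause also holds. This gives (b). By Proposition 2, (b) implies (c) and (d).

Suppose that (a) fails. Then some open set $U$ meets $\mathcal X$ but not $\mathcal X\cap\bigcap_{j=1}^NR(u_j)$. Apply Proposition 1 to the sum of $u_1,\dots,u_N$ and the indicator function of $\mathcal X$. We obtain $\bar x\in\mathcal X\cap U$, $\xi\in\mathbb R^m$ and $\sigma>0$ such that

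$$\sum_j(u_j(x)-u_j(\bar x))\ge\langle\xi,x-\bar x\rangle-\sigma\|x-\bar x\|^2\qquad\text{for }x\in\mathcal X\text{ near }\bar x.$$

With $y_{N+1}:=y_1$, consider on $\mathcal X\times\mathbb R^N$ the constraints $g_j\le0$, $j=1,\dots,N$, where

$$g_j(x,y)=u_j(x)-u_j(\bar x)+y_j-y_{j+1}+\frac{(\sigma+1)\|x-\bar x\|^2+\|y\|^2-\langle\xi,x-\bar x\rangle}{N}.$$

Near $z^*=(\bar x,0)$ their sum on $\mathcal X\times\mathbb R^N$ is at least $\|x-\bar x\|^2+\|y\|^2$. Hence $z^*$ is an isolated feasible point.

Every element of $\partial g_j(z^*)$ has $y$-component $e_j-e_{j+1}$, and every normal to $\mathcal X\times\mathbb R^N$ has $y$-component zero. An abnormal multiplier therefore satisfies $\mu_1=\dots=\mu_N>0$. Its test points would have to lie in $(\mathcal X\cap\bigcap_jR(u_j))\times\mathbb R^N$, which is impossible near $z^*$. Thus $z^*$ is $R$-pseudonormal.

The point $z^*$ is a local minimizer of $y_1+\dots+y_N$. The KKT condition fails because $\mathbf 1=(1,\dots,1)$ is orthogonal to every $e_j-e_{j+1}$. For small $t>0$, the point $(\bar x,t\mathbf 1)$ has residual $O(t^2)$ and distance $\sqrt N\,t$ from the feasible set. So (c) and (d) both fail. ■

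One might hope to escape this alternative by requiring the subgradients at the test points to reproduce (1.1) in the limit. This is impossible even for piecewise linear data.

**Example 1** The origin minimizes $f=x_1+2|x_2|$ subject to $g=-x_1-|x_2|\le0$ on $\mathbb R^2$, and (1.1) forces $\mu_0=\mu_1>0$. At every point of $D_1(g)$ we have $x_2\ne0$ and $\nabla f+\nabla g=(0,\pm1)$. This sum cannot tend to zero.

## 4 Common points of subdifferentiability

By Theorem 1, the issue is whether several functions are subdifferentiable at the same point. Throughout this section

$$0\le\alpha<s\le1,\qquad1\le p<\infty,\qquad\gamma:=1+s,\qquad\theta:=\frac{1+s}{1+\alpha}>1.$$

Let $\mathcal F^{\alpha,p}=C^{1,\alpha}_{\rm loc}(\mathbb R^m)\cap W^{2,p}_{\rm loc}(\mathbb R^m)$, where for $\alpha=0$ the first space stands for the locally Lipschitz functions. In the excluded cases $0<s\le\alpha$ and $p=\infty$ one has $D_s(u)=\mathbb R^m$ for every $u$ in the class.

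For small $\rho>0$ define $\varphi(\rho)=\rho^{\gamma p}\kappa(\rho)$, where

$$\kappa(\rho)=\begin{cases}\rho^{m-2p}&\text{if }2p>m\text{ or }m\le2\quad\text{(case A)},\\ \rho^{\theta(m-2p)}&\text{if }2p<m\quad\text{(case B)},\\ (\log(1/\rho))^{1-p}&\text{if }2p=m\ge3\quad\text{(case C)}.\end{cases}$$

Below, $c$ denotes constants independent of the small radii involved. We have $\varphi(t)\le c\,\varphi(\rho)$ whenever $\rho/8\le t\le8\rho$ and $\rho$ is small.

A set is *$\varphi$-null* if, for every $\delta>0$, it can be covered by countably many open balls with radii $\rho_i<\delta$ and $\sum_i\varphi(\rho_i)<\delta$. In other words, its Hausdorff measure with gauge $\varphi$ is zero. Countable unions of $\varphi$-null sets are $\varphi$-null. If $\varphi$ is bounded away from zero, only the empty set is $\varphi$-null.

We shall use the norms

$$\|u\|_\omega=\sup|u|+\sup\|\nabla u\|+\sup_{x\ne y}\frac{\|\nabla u(x)-\nabla u(y)\|}{\omega(\|x-y\|)},$$

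and write $\|u\|_\alpha$ when $\omega(t)=t^\alpha$.

**Theorem 2** *(i) Let $u\in\mathcal F^{\alpha,p}$. For every $x$ outside a $\varphi$-null set there is $\xi\in\mathbb R^m$ with*

$$u(y)=u(x)+\langle\xi,y-x\rangle+O(\|y-x\|^{\gamma})\qquad\text{as }y\to x.\tag{4.1}$$

*(ii) Let $E$ be closed and $\varphi$-null. For all $N\geq2$ and $\varepsilon>0$ there are $C^1$ functions $u_1,\dots,u_N\in\mathcal F^{\alpha,p}$ with $\|u_j\|_\alpha<\varepsilon$ and*

$$E\cap D_s^\pm(u_i)\cap D_s^\pm(u_j)=\emptyset\qquad\text{for }i\ne j.\tag{4.2}$$

*Consequently a closed set meets $D_s(u)\cap D_s(v)$ for all $u,v\in\mathcal F^{\alpha,p}$ if and only if it is not $\varphi$-null.*

Part (i) rests on standard potential estimates. For $s=1$ and $2p>m$ it is contained in the work of Calderón and Zygmund [9]. See [10] for sharp conditions for almost everywhere expansions, and [15] for dimension bounds and generic irregularity in related spaces. The main point here is that (ii) matches (i) for every closed set, although $D_s$ asks only for a one-sided estimate.

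**Proof of Theorem 2(i)** For a ball $B$ of radius $t$, let $P_B$ be the affine function for which $u-P_B$ and $\nabla(u-P_B)$ have mean zero on $B$. At the center of $B$, its value is the mean of $u$ over $B$. Two applications of the Poincaré inequality give

$$\frac1{|B|}\int_B|u-P_B|\le c\,t^{2-m}\int_B\|\nabla^2u\|.\tag{4.3}$$

*Step 1.* Fix $x$ and put $A_\rho=P_{\mathbb B(x,2\rho)}$. We show that, for small $\rho$,

$$\sup_{\mathbb B(x,\rho)}|u-A_\rho|\le c\rho^\gamma+c\,\kappa(\rho)^{-1/p}\|\nabla^2u\|_{L^p(\mathbb B(x,2\rho))}.\tag{4.4}$$

In case A this follows by scaling from the Poincaré inequality and the embedding $W^{2,p}(B)\subset L^\infty(B)$. The embedding holds for $2p>m$, and also for $m=2$, $p=1$ [1, Theorem 4.12].

In cases B and C we have $m\ge3$. Fix $y\in\mathbb B(x,\rho)$, put $r=\rho^\theta$ and $t_k=2^{-k}\rho$, and choose $n$ with $t_n\le r<2t_n$. The mean of $u$ over $\mathbb B(y,t_n)$ differs from $u(y)$ by at most $cr^{1+\alpha}=c\rho^\gamma$. For $\alpha=0$ this is the Lipschitz property. For $\alpha>0$ it holds because the linear Taylor term has mean zero.

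If $B'=\mathbb B(y,t)$ lies in a ball $B$ of radius $2t$, then (4.3) gives

$$|P_{B'}(y)-P_B(y)|=\Big|\frac1{|B'|}\int_{B'}(u-P_B)\Big|\le c\,t^{2-m}\int_B\|\nabla^2u\|.$$

Apply this along the chain $\mathbb B(y,t_n)\subset\dots\subset\mathbb B(y,t_0)\subset\mathbb B(x,2\rho)$. Summing the geometric series of weights yields

$$|u(y)-A_\rho(y)|\le c\rho^\gamma+c\int_{\mathbb B(x,2\rho)}\frac{\|\nabla^2u(z)\|}{(r+\|z-y\|)^{m-2}}\,dz.$$

Let $p'$ be the exponent conjugate to $p$. The $L^{p'}$ norm of $(r+\|z\|)^{2-m}$ on $\mathbb B(0,3\rho)$ is at most $cr^{2-m/p}$ in case B, and at most $c(\log(1/\rho))^{1-1/p}$ in case C. Both bounds equal $c\,\kappa(\rho)^{-1/p}$, so Hölder's inequality proves (4.4).

*Step 2.* Let $\nu$ be the measure $\|\nabla^2u\|^p\,dz$, and let

$$Z=\{x:\limsup_{\rho\downarrow0}\nu(\mathbb B(x,\rho))/\varphi(\rho)=\infty\}.$$

Fix $T,K>0$ and a small $\delta>0$. Each point of $Z\cap\mathbb B(0,T)$ is the center of a ball $B$ of radius $\rho<\delta/6$ with $\varphi(\rho)\le\nu(B)/K$. By the Vitali covering lemma there is a countable disjoint subfamily whose open sixfold enlargements cover $Z\cap\mathbb B(0,T)$. For this subfamily,

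$$\sum_i\varphi(6\rho_i)\le c\,\nu(\mathbb B(0,T+1))/K.$$

Since $K$ is arbitrary, $Z$ is $\varphi$-null.

*Step 3.* Let $x\notin Z$. By (4.4), $|u-A_\rho|\le c\rho^\gamma$ on $\mathbb B(x,\rho)$ for all small $\rho$. Comparing two consecutive scales gives $\|\nabla A_\rho-\nabla A_{\rho/2}\|\le c\rho^s$. Along $\rho=2^{-k}$ the slopes therefore converge to some $\xi$, with $\|\nabla A_\rho-\xi\|\le c\rho^s$. Choosing such a $\rho$ with $\rho/2<\|y-x\|\le\rho$ gives (4.1). ■

For the converse we need bumps of height $\rho^\gamma$ whose Sobolev cost is of order $\varphi(\rho)$.

**Lemma 1** *For every $\varepsilon>0$ there is $A>0$ with the following property. For all sufficiently small $\rho$ there is a $C^\infty$ function $b_\rho$, compactly supported in the open ball of radius $\rho$ about $0$, such that*

$$b_\rho(0)=\rho^\gamma,\qquad\|b_\rho\|_\alpha\le\varepsilon,\qquad\int\|\nabla^2b_\rho\|^p\le A\varphi(\rho).$$

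**Proof** Fix a smooth function $\beta$ with compact support in the open unit ball and $\beta(0)=1$. For $t\le\rho<1$, the function $b(x)=\rho^\gamma\beta(x/t)$ satisfies

$$\|b\|_\alpha\le c\rho^\gamma t^{-1-\alpha},\qquad\int\|\nabla^2b\|^p\le c\rho^{\gamma p}t^{m-2p}.$$

In case A take $t=\rho$. The first bound becomes $c\rho^{s-\alpha}$, which tends to zero, and the second becomes $c\varphi(\rho)$.

In case B take $t=\Lambda\rho^\theta$, where $\Lambda$ is so large that $c\Lambda^{-1-\alpha}\le\varepsilon$. We have $t\le\rho$ for small $\rho$, and the second bound becomes $c\Lambda^{m-2p}\varphi(\rho)$.

In case C put $r=\rho^\theta$ and $L=\log(\rho/r)=(\theta-1)\log(1/\rho)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/3]$ and equal to $1$ on $[2/3,\infty)$. Define

$$b_\rho(x)=\rho^\gamma\chi\big(L^{-1}\log(\rho/\|x\|)\big),\qquad b_\rho(0)=\rho^\gamma.$$

For $L\ge1$ and $k=1,2$, the derivative $\nabla^kb_\rho$ vanishes outside $r\le\|x\|\le\rho$ and is bounded by $c\rho^\gamma L^{-1}\|x\|^{-k}$. Since $2p=m$, integration gives

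$$\int\|\nabla^2b_\rho\|^p\le c\rho^{\gamma p}L^{1-p}\le c\varphi(\rho).$$

The same derivative bounds give

$$\|\nabla b_\rho(x)-\nabla b_\rho(y)\|\le\frac{c\rho^\gamma}{Lr}\min\Big\{1,\frac{\|x-y\|}r\Big\}\le\frac cL\|x-y\|^\alpha .$$

Hence $\|b_\rho\|_\alpha\le c(\rho^\gamma+1/L)$, which tends to zero. ■

**Proof of Theorem 2(ii)** Let $Y$ be the completion of $C_c^\infty(\mathbb R^m)$ in the norm $\|u\|_\alpha+\|\nabla^2u\|_{L^p}$. Its elements are $C^1$ functions in $\mathcal F^{\alpha,p}$ with bounded gradient. If $w\in Y$ and $x\in D_s(w)$, then for some positive integer $n$

$$w(y)\ge w(x)+\langle\nabla w(x),y-x\rangle-n\|y-x\|^\gamma\qquad\forall y\in\mathbb R^m.\tag{4.5}$$

Let $E_0\subset E$ be compact. Denote by $F_n$ the set of pairs $(u,v)\in Y^2$ for which $u$ and $v$ both satisfy (4.5) at a common point of $E_0$. This set is closed, by compactness of $E_0$. We show that it has empty interior. It suffices to approximate a pair $u,v\in C_c^\infty$ by pairs outside $F_n$.

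Let $K$ bound the Hessians of $u$ and $v$, and put $M=16m(K+n+1)$. Fix $\varepsilon'>0$ and take the corresponding bumps and constant $A$ from Lemma 1.

For any $\delta>0$, we can cover $E_0$ by finitely many closed dyadic cubes $Q_i$ with disjoint interiors and side lengths $4\rho_i$, where $\rho_i<\delta$ and $\sum_i\varphi(\rho_i)<\delta$. To see this, start from a finite cover by balls as in the definition of a $\varphi$-null set. Replace each ball of radius $t$ by at most $5^m$ dyadic cubes with side in $(t/2,t]$, and keep only the maximal cubes. We take $\delta$ so small that Lemma 1 applies and every cube has diameter at most one.

Each $Q_i$ contains two disjoint open balls of radius $\rho_i$. Call their centers $y_i$ and $z_i$, and set

$$\tilde u=u-M\sum_ib_{\rho_i}(\cdot-y_i),\qquad\tilde v=v-M\sum_ib_{\rho_i}(\cdot-z_i).$$

The supports are disjoint, so each perturbation has norm at most $4M\varepsilon'+M(A\delta)^{1/p}$ in $Y$. This is as small as we wish if we choose first $\varepsilon'$ and then $\delta$.

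Let $x\in Q_i$. Then $x$ lies outside at least one of the two open balls in $Q_i$, say the one about $y_i$. It also lies outside the open balls in all other cubes. Thus $\tilde u=u$ near $x$. Since $0<\|y_i-x\|\le4\sqrt m\,\rho_i\le1$ and $\gamma\le2$,

$$\begin{aligned}\tilde u(y_i)-\tilde u(x)-\langle\nabla\tilde u(x),y_i-x\rangle&\le K\|y_i-x\|^2-M\rho_i^\gamma\\&\le\Big(K-\frac M{16m}\Big)\|y_i-x\|^\gamma<-n\|y_i-x\|^\gamma.\end{aligned}$$

So $\tilde u$ violates (4.5) at $x$. In the other case $\tilde v$ does. Hence $(\tilde u,\tilde v)\notin F_n$, and $F_n$ is nowhere dense.

Now let $E_0$ run through the sets $E\cap\mathbb B(0,k)$, $k\in\mathbb N$. For each $k$, $n$, $i\ne j$ and choice of signs, the condition $(\pm u_i,\pm u_j)\in F_n$ defines a closed nowhere dense subset of $Y^N$. By Baire's theorem, tuples outside all these sets are dense in $Y^N$. They satisfy (4.2). ■

Without the Sobolev requirement the construction works on the whole space. Call $\omega$ a *non-Lipschitz modulus* if it is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We write $C^{1,\omega}$ for the functions whose gradient locally has a multiple of $\omega$ as a modulus of continuity.

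**Proposition 3** *Let $m\ge1$ and let $\omega$ be a non-Lipschitz modulus. For all $N\geq2$ and $\varepsilon>0$ there are functions $u_1,\dots,u_N$ on $\mathbb R^m$ with $\|u_j\|_\omega<\varepsilon$ such that the sets $D_1^\pm(u_j)$ are pairwise disjoint.*

**Proof** Repeat the last proof with $s=1$, $E=\mathbb R^m$, the norm $\|\cdot\|_\omega$ alone, and $b_\rho(x)=\rho^2\beta(x/\rho)$. No bound on $\sum_i\varphi(\rho_i)$ is needed. Since $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing,

$$\|\nabla b_\rho(x)-\nabla b_\rho(y)\|\le c\min\{\rho,\|x-y\|\}\le\frac{c\rho}{\omega(\rho)}\,\omega(\|x-y\|).$$

Thus $\|b_\rho\|_\omega\to0$, which is all that the argument requires. ■

## 5 Sharp conditions for the enhanced Fritz John condition

We now return to (P), without auxiliary variables. The parameters $\alpha,s,p$ and the gauge $\varphi$ are as in Section 4.

**Theorem 3** *For a nonempty closed set $\mathcal X\subset\mathbb R^m$ the following are equivalent.*

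*(a) The $D_s$-enhanced Fritz John condition holds at every local minimizer of every problem (P) over $\mathcal X$ with data in $\mathcal F^{\alpha,p}$.*

*(b) The same is true for problems with data in $C^1\cap\mathcal F^{\alpha,p}$, one inequality constraint and no equality constraint.*

*(c) The set $\mathcal X\cap\mathbb B(x,\delta)$ is not $\varphi$-null whenever $\delta>0$, $x\in\mathcal X$ and $\mathcal N_{\mathcal X}(x)\ne\mathbb R^m$.*

**Proof** Assume (c) and let $x^*$ be a local minimizer. If $\mathcal N_{\mathcal X}(x^*)=\mathbb R^m$, take $\mu_0=1$ and $(\lambda,\mu)=0$.

Otherwise take the multipliers of Proposition 2, together with the test points $x^k$ if $I\cup J\ne\emptyset$. The normal cone mapping has closed graph, so $\mathcal N_{\mathcal X}(x^k)\ne\mathbb R^m$ for large $k$. By (c) and Theorem 2(i), every neighborhood of such an $x^k$ contains a point of $\mathcal X$ at which all the data satisfy (4.1). Replace $x^k$ by such a point, at distance less than $1/k$ and close enough to preserve (1.2). This proves (a), and (a) implies (b).

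Suppose that (c) fails. Choose $x^*\in\mathcal X$, a vector $e\notin\mathcal N_{\mathcal X}(x^*)$ and $\delta>0$ such that $E=\mathcal X\cap\mathbb B(x^*,\delta)$ is $\varphi$-null. Take $u_1,u_2$ from Theorem 2(ii) with $|u_j|<1$, and consider the objective and the inequality constraint given by

$$f(x)=-(1+u_1(x))\langle e,x-x^*\rangle,\qquad g(x)=(1+u_2(x))\langle e,x-x^*\rangle.$$

These functions belong to $C^1\cap\mathcal F^{\alpha,p}$, and $x^*$ is a global minimizer. Condition (1.1) reads $(\mu_0-\mu_1)e\in\mathcal N_{\mathcal X}(x^*)$, which forces $\mu_1>0$.

Test points must therefore exist and satisfy $\langle e,x^k-x^*\rangle>0$. By (2.1), the clause would place them in $E\cap D_s(-u_1)\cap D_s(u_2)$ for large $k$. This set is empty, so (b) fails. ■

For $\mathcal X=\mathbb R^m$, the problem in the last proof satisfies the linear independence constraint qualification. The next example shows the effect on the constraint qualifications themselves.

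**Example 2** Let $\mathcal X$ be closed and convex, of dimension at least two. Let $u_1,u_2$ be $C^1$ functions with $|u_j|<1$ and $\mathcal X\cap D_s(u_1)\cap D_s(u_2)=\emptyset$. Choose $x^*$ in the relative interior of $\mathcal X$ and orthonormal vectors $e,e'$ parallel to its affine hull. Consider

$$\begin{aligned}\min\quad&\langle e',x\rangle\\ \text{s.t.}\quad&g_1(x)=\langle e,x-x^*\rangle+(1+u_1(x))\|x-x^*\|^2\le0,\\&g_2(x)=-\langle e,x-x^*\rangle+(1+u_2(x))\|x-x^*\|^2\le0,\qquad x\in\mathcal X.\end{aligned}$$

Adding the constraints shows that $\mathcal C=\{x^*\}$. The constraint gradients at $x^*$ are $\pm e$, and $\mathcal N_{\mathcal X}(x^*)$ is orthogonal to $e$ and $e'$. Thus every abnormal multiplier has $\mu_1=\mu_2>0$. Its test points differ from $x^*$, so by (2.1) they cannot satisfy the clause.

Hence $x^*$ is $D_s$-pseudonormal and $D_s$-quasinormal. Taking the inner product of (1.1) with $e'$ shows that the KKT condition fails. Along $x^*-te'$ the residual is $O(t^2)$, so the local error bound and exact penalization fail too.

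In particular, Proposition 3 lets us take $\mathcal X=\mathbb R^2$, $s=1$ and data in $C^{1,\omega}$ for any non-Lipschitz modulus. This contradicts [17, Theorems 1, 2, 4, 5 and Corollaries 1–3] as stated.

**Corollary 1** *Let $\mathcal X\subset\mathbb R^m$ be closed and convex, of dimension $d\ge2$. Let $0\le\alpha<s\le1$ and $1\le p<\infty$, and define $s^*$ by (1.3). The following are equivalent, where (i)–(iii) range over all problems on $\mathcal X$ with data in $\mathcal F^{\alpha,p}$.*

*(i) The $D_s$-enhanced Fritz John condition holds at every local minimizer.*

*(ii) Every $D_s$-pseudonormal local minimizer satisfies the KKT condition.*

*(iii) The local error bound holds at every $D_s$-pseudonormal point.*

*(iv) $s\le s^*$, with strict inequality if $2p=m\ge3$.*

*For $s=1$, these conditions hold exactly when $d=m$ and either $p>m/2$ or $m\le2$.*

**Proof** In cases A, B and C respectively, $\varphi(\rho)$ equals

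$$\rho^{m-(1-s)p},\qquad\rho^{\theta(m-(1-\alpha)p)},\qquad\rho^{(1+s)m/2}(\log(1/\rho))^{1-m/2}.$$

If (iv) holds, then $\varphi(\rho)\ge\rho^d$ for small $\rho$. Every set $\mathcal X\cap\mathbb B(x,\delta)$ with $x\in\mathcal X$ has positive $d$-dimensional measure, so it is not $\varphi$-null. Theorem 3 gives (i). By Theorem 2(i), condition (a) of Theorem 1 holds for $\mathcal F^{\alpha,p}$. Hence $D_s$-pseudonormality is pseudonormality, and Proposition 2 gives (ii) and (iii).

If (iv) fails, then $\varphi(\rho)/\rho^d\to0$. A bounded part of $\mathcal X$ can be covered by $O(\rho^{-d})$ balls of radius $\rho$, so $\mathcal X$ is $\varphi$-null. Theorem 3 shows that (i) fails. Theorem 2(ii) and Example 2 show that (ii) and (iii) fail.

The last assertion follows from (1.3), since $s^*<1$ whenever $d<m$ or $2p<m$. ■

The equivalence of (i) and (iv) holds for $d=1$ as well, with the same proof. As an illustration, take Lipschitz data in $W^{2,p}_{\rm loc}$ with $\mathcal X=\mathbb R^m$ and $p<m/2$. One may then demand subgradients with remainder of order $m/(m-p)$ at the test points, and of no higher order.

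So far we have classified function spaces. We end this section by classifying individual functions. Recall that $g$ is *weakly convex* on a ball if $g+\sigma\|\cdot\|^2$ is convex there for some $\sigma$.

**Theorem 4** *For a locally Lipschitz function $g$ on $\mathbb R^m$ the following are equivalent.*

*(a) $D_1(g)\cap D_1(v)$ is dense for every locally Lipschitz function $v$.*

*(b) $D_1(g)\cap D_1(v)$ is dense for every $C^1$ function $v$.*

*(c) Every ball contains a ball on which $g$ is weakly convex.*

**Proof** Under (c), the set $D_1(g)$ contains a dense open set, so (a) follows from Proposition 1. Clearly (a) implies (b).

Suppose that (c) fails in a closed ball $B$. Let $G_k$ be the set of $x\in B$ for which some $\xi$ with $\|\xi\|\le k$ satisfies

$$g(y)\ge g(x)+\langle\xi,y-x\rangle-k\|y-x\|^2\qquad\forall y\in B.$$

These sets are compact and cover $D_1(g)\cap B$. If $G_k$ contained a ball, then $g+k\|\cdot\|^2$ would be convex on that ball. So each $G_k$ is nowhere dense.

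Let $Y_0$ be the completion of $C_c^\infty$ in the $C^1$ norm. Let $F_{k,n}$ be the closed set of functions in $Y_0$ that satisfy (4.5), with $\gamma=2$, at some point of $G_k$. By Baire's theorem, (b) fails if every $F_{k,n}$ has empty interior. We may assume that $G_k\ne\emptyset$.

Let $v\in C_c^\infty$ have Hessian bounded by $K$, and put $M=K+n+1$. Given $\rho>0$, choose a finite set $S$ disjoint from $G_k$ with $d_S<\rho$ on $G_k$. Define

$$\psi=-M\big((\rho-d_S)^+\big)^2.$$

Its mollifications $\psi_t$ belong to $C_c^\infty$, converge uniformly to $\psi$ as $t\downarrow0$, and have $C^1$ norm at most $M\rho^2+2M\rho$. It remains to show that $v+\psi_t\notin F_{k,n}$ for small $t$.

If this were false, compactness would give $x\in G_k$ and $\xi$ with

$$(v+\psi)(y)\ge(v+\psi)(x)+\langle\xi,y-x\rangle-n\|y-x\|^2\qquad\forall y.\tag{5.1}$$

Let $a\in S$ be nearest to $x$, so that $0<\|x-a\|<\rho$, and put $e=(x-a)/\|x-a\|$. For small $|\tau|$ we have

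$$\psi(x+\tau e)\le-M(\rho-\|x-a\|-\tau)^2,$$

with equality at $\tau=0$. Adding (5.1) for $y=x+\tau e$ and $y=x-\tau e$ gives $(K-2M)\tau^2\ge-2n\tau^2$. This contradicts the choice of $M$. ■

By Theorem 1 with $\mathcal X=\mathbb R^m$, condition (c) holds exactly when $D_1$-pseudonormality is a constraint qualification for $\{g,v\}$-systems for every $C^1$ function $v$. It is satisfied by convex functions and by functions that are $C^2$ on a dense open set. It fails for a concave function whose points of nondifferentiability are dense in a ball.

## 6 Rescaled constraints and value functions

Multiplying the constraints by positive $C^1$ functions changes neither the feasible set nor the validity of the KKT condition or the local error bound. It can nevertheless produce $D_1$-quasinormality whenever the active gradients are nonzero.

**Corollary 2** *Let $\mathcal X=\mathbb R^m$, let the constraints be $C^2$, let $\omega$ be a non-Lipschitz modulus and let $0<\varepsilon<1$. One can multiply each constraint by its own factor $1+u$, with $\|u\|_\omega<\varepsilon$, so that the new system is $D_1$-quasinormal at every feasible point where all equality and active inequality constraints have nonzero gradients.*

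**Proof** Use the functions of Proposition 3, one for each constraint. Suppose that an abnormal multiplier at such a point has test points as in Definition 3(b) and (c). Its support consists of active constraints. It has at least two elements, since no active gradient vanishes. At a test point the corresponding two constraints are nonzero. By (2.1), that point lies in two of the sets $D_1^\pm(u_j)$, which is impossible. ■

We turn to the value function

$$V(a)=\inf_x\{\hat f(x,a):\hat g(x,a)\le0\}.$$

For $C^1$ data, [17, Corollary 4(iii)] asserts that $V$ is Lipschitz near $\bar a$ under the following two hypotheses.

**(H1)** For some $\delta>0$ and every $M$, the set of $x$ with $\hat f(x,\bar a)\le M$ and $\hat g(x,\bar a)\le\beta$ for some $\|\beta\|\le\delta$ is bounded.

**(H2)** At no solution $\bar x$ is there a nonzero $\mu\ge0$ with $\sum_j\mu_j\nabla_x\hat g_j(\bar x,\bar a)=0$, together with points $(x^k,a^k)\to(\bar x,\bar a)$ at which every $\hat g_j$ with $\mu_j>0$ is positive and proximally subdifferentiable.

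Our last result shows that these hypotheses cannot yield any regularity of $V$ beyond lower semicontinuity.

**Theorem 5** *Let $W:\mathbb R^n\to[0,\infty)$ be lower semicontinuous and let $\omega$ be a non-Lipschitz modulus. There is a parametric problem in two variables, with a linear objective and two $C^{1,\omega}$ inequality constraints, whose value function is $W$. For every parameter it has a unique solution and satisfies (H1) and (H2).*

**Proof** The set $\{(t,a):t\ge W(a)\}$ is closed, so it is the zero set of a $C^\infty$ function $\zeta\ge0$. By adding a nonnegative smooth function of $t$ that vanishes for $t\ge0$, we may assume that $\zeta(t,a)\ge1$ for $t\le-1$.

Take $u_1,u_2$ from Proposition 3 with $m=1$ and $|u_j|\le1/2$. For $x=(t,y)$ define

$$\hat f=t,\qquad\hat g_1=y+(1+u_1(t))\zeta(t,a),\qquad\hat g_2=-y+(1+u_2(t))\zeta(t,a).$$

Since $\hat g_1+\hat g_2\ge\zeta$, the feasible set is $\{(t,0):t\ge W(a)\}$. Thus $V=W$, and the unique solution is $(W(a),0)$.

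If $\hat g_1,\hat g_2\le1/4$ and $t\le M$, then $|y|\le1/4$ and $\zeta\le1/2$. Hence $-1<t\le M$, which proves (H1).

At a feasible point both $\zeta$ and $\nabla\zeta$ vanish, so $\nabla_x\hat g_1=(0,1)=-\nabla_x\hat g_2$. A multiplier as in (H2) must therefore have $\mu_1=\mu_2>0$. At its test points both constraints are positive, so $\zeta>0$ there. By (2.1), their $t$-coordinates would lie in $D_1(u_1)\cap D_1(u_2)=\emptyset$. This proves (H2). ■

In this construction no solution has a KKT multiplier. Taking $W=0$ therefore also contradicts the subdifferential estimates of [17, Theorems 6 and 7] under $D_1$-quasinormality.
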